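# The price of depth in phase retrieval and compressed sensing with random generative priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a signal in $\mathbb R^d$, generated from $k$ latent variables by a known random network of depth $L$, from Gaussian linear or phaseless measurements. Slightly more than $k$ measurements suffice statistically. For networks of width $d$ we determine the order of the number needed by approximate message passing (AMP). It is $k$ for ordered activations, $\min(kL,\sqrt{kd})$ for critical ones such as ReLU, and $\min(ke^{cL},d)$ for chaotic ones. We then show by an average-case reduction that, for every architecture, no noise-stable algorithm running in subexponential time improves on the AMP threshold. This second result assumes that Gaussian index models with no first- or second-order signal are exponentially hard at linear sample size. Under this hypothesis the algorithmic gap of random generative priors is intrinsic, and depth can widen it until a constant fraction of $d$ measurements is needed, however small $k/d$ is.

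## 1 Introduction

A generative network can take the place of sparsity as the prior of an inverse problem [2]. Aubin, Loureiro, Baker, Krzakala and Zdeborová [1] computed the resulting phase diagrams for random weights. They located a statistical threshold and the threshold of AMP, which is conjectured to be the limit of efficient recovery. In the architectures they solved, the gap between the two was small and shrank with depth. This leaves two questions. Is the hard phase hard for every algorithm? And does depth eventually close it?

Take widths $k_0=k,k_1,\dots,k_L=d,k_{L+1}=n$ tending to infinity at fixed $L$, with $k_l/d\to\pi_l\in(0,\infty)$. Put $\beta_l=\pi_l/\pi_{l-1}$, $\rho=\pi_0$ and $\alpha=\pi_{L+1}$. The known matrices $W_l\in\mathbb R^{k_l\times k_{l-1}}$ have independent $\mathcal N(0,1/k_{l-1})$ entries, and
$$h_0=z+\sqrt\Delta\,\xi'_0,\qquad u_l=W_lh_{l-1},\qquad h_l=\sigma_l(u_l+\sqrt\Delta\,\xi_l)+\sqrt\Delta\,\xi'_l .\tag{1}$$
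The entries of $z$ are i.i.d., non-constant, with finite fourth moment. The $\sigma_l$ are Lipschitz and non-constant. The noises are standard Gaussian, except that $\xi'_{L+1}=0$. The signal is $x=h_L$ and the observation is $y=h_{L+1}$. Compressed sensing is $\sigma_{L+1}(u)=u$ and phase retrieval is $\sigma_{L+1}(u)=|u|$. The ensemble of [1] is $\Delta=0$.

For $\Delta=0$ we say that *stable recovery* is possible if for every $\varepsilon>0$ there are $\delta>0$ and an algorithm with the following property. With probability tending to one (w.h.p.), from any $y'$ with $|y'-y|\le\delta\sqrt d$ it returns a vector within $\varepsilon\sqrt d$ of $\pm x$. Some such requirement is necessary, because lattice reduction beats AMP in exactly noiseless phase retrieval [15, 16].

**Previous results on depth:** For random ReLU networks with suitable widths, efficient recovery is known from $k\,\mathrm{poly}(L)\log d$ measurements [3–6]. Matzberger and Prochno [7] show that depth amplifies observation noise linearly, which is a statistical effect. The division of activations into ordered, critical and chaotic comes from the theory of signal propagation [8].

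**Previous results on hardness:** The state evolution of multi-layer AMP was derived in [9] and proved in [10]. AMP is optimal among first-order methods for regression and low-rank estimation [11]. In the spiked Wigner model it is optimal among polynomials of degree sublinear in the dimension [12–14]. These lower bounds restrict the class of algorithms and do not treat multi-layer priors. Average-case reductions, developed for example in [23], apply to unrestricted algorithms, and we take that route.

**Summary of results:**

(a) Under Hypothesis H below, which involves no network and no threshold, stable recovery in time $e^{o(d)}$ is impossible for $\alpha<\alpha_{\rm alg}$, at every depth and for all widths and activations. With noise, the overlap of AMP cannot be improved (Theorem 1 and Corollary 2).

(b) Unconditionally, at constant width $\alpha_{\rm alg}$ has order $\rho$, $\min(L\rho,\sqrt\rho)$ or $\min(e^{cL}\rho,1)$, uniformly in $L$ and $\rho$ (Theorem 7). A normalised ReLU with positive, zero or negative bias gives the three cases.

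(c) Exhaustive search works for every $\alpha>\rho$. Hence, under Hypothesis H, the ratio of the computational to the statistical threshold is unbounded for deep ReLU priors. The trend seen for a few layers in [1] does not persist at small $\rho$ and large $L$.

## 2 Computational analysis

### 2.1 Algorithmic threshold

Describe a neuron of layer $l$ by scalars $U_l\sim\mathcal N(0,\mu_{l-1})$ and $H_l$, related as in (1), with $\mu_l=\mathbb EH_l^2$. Given $p=(t_l,r_l)_{1\le l\le L+1}\ge0$, the neuron observes
$$t_lU_l+N(t_l),\qquad r_{l+1}H_l+N'(r_{l+1}),\tag{2}$$
where $N,N'$ are independent Brownian motions. Layer $0$ has only the second observation. In layer $L+1$ the second is replaced by $H_{L+1}$ itself. Let $w_l(p)$ and $v_{l+1}(p)$ be the minimum mean squared errors for $U_l$ and $H_l$. The state evolution of [1, 9] is the iteration of the continuous map
$$F(p)=\Big(\frac1{v_l}-\frac1{\mu_{l-1}},\ \ \beta_l(\tau_l-\tau_l^2w_l)\Big)_{l},\qquad \tau_l=t_l+\frac1{\mu_{l-1}} .\tag{3}$$

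Dropping indices, put $\omega=(tU+N(t))/\tau$ and $G=\tau\,\mathbb E[U-\omega\mid\text{observations}]$, so that $\mathbb EG^2=\tau-\tau^2w$. Since $\tau(U-\omega)=U/\mu-N(t)$, the variable $G$ is a martingale along any increasing sequence of $p$. Thus $F$ is nondecreasing, and side information can only increase it.

Call $\bar p$ a *barrier* if $F(\bar p)<\bar p$ in every coordinate. Iterates started near zero stay below a barrier, even under small perturbations. For $\Delta=0$ define
$$\alpha_{\rm alg}=\sup\{\alpha:\text{ a barrier exists}\}.$$

Our hardness assumption concerns the following testing problem. Let $\nu$ be the law of a finite-dimensional label $\Lambda$ and a vector $B\in\mathbb R^2$. Call $\nu$ *admissible* if:

- $\mathbb E[B|\Lambda]=0$ and $\mathbb E[BB^\top|\Lambda]=I$;
- $B$ is uniformly sub-Gaussian given $\Lambda$;
- $B$ contains an independent additive $\mathcal N(0,\varsigma^2I)$ component, for some $\varsigma>0$.

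A sample is a pair $(\Lambda,X)$ with $X\in\mathbb R^{2\times m}$. Under the null law, $X$ is a standard Gaussian matrix $\Gamma$ independent of $\Lambda$. Under the planted law, $X=B\theta^\top+\Gamma(I-\theta\theta^\top)$, where the uniform unit vector $\theta$ is shared by all samples. Algorithms are randomised Boolean circuits reading binary expansions, and time means size.

**Hypothesis H.** *For every admissible $\nu$ and every $K$ there is $c>0$ such that algorithms of time $e^{cm}$, given $Km$ samples, distinguish the two laws with advantage $o(1)$.*

With one row instead of two, this is the problem of non-Gaussian component analysis [17], or of single-index models of generative exponent at least three [18]. Efficient algorithms are believed to need about $m^{3/2}$ samples there.

The usual low-degree evidence extends to two rows. The one-sample likelihood ratios for $\theta,\theta'$ have formal inner product $1+\sum_{j\ge3}c_j\langle\theta,\theta'\rangle^j$ with $0\le c_j\le C^j$. For $j\le cm$, the $j$th coefficient of its $Km$-th power is at most $(Cm/j)^{j/3}$, while $\mathbb E\langle\theta,\theta'\rangle^j\le(j/m)^{j/2}$. So the likelihood ratio truncated at degree $cm$ has squared norm at most $1+\sum_{3\le j\le cm}(Cj/m)^{j/6}\to1$. This is only evidence, and the hypothesis remains unproved.

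**Theorem 1.** *Assume Hypothesis H. Let $\Delta>0$, let $\bar p$ be a barrier, and put $\bar q=\mu_L-v_{L+1}(\bar p)$. For every $\varepsilon>0$ there is $c>0$ such that any unit vector $\hat x$ computed from $(W_1,\dots,W_{L+1},y)$ in time $e^{cd}$ satisfies, w.h.p.,*
$$|\langle\hat x,x\rangle|\le(\sqrt{\bar q}+\varepsilon)\sqrt d .$$
*The infimum of $\bar q$ over barriers is the squared overlap attained by AMP with vanishing side information.*

**Corollary 2.** *Assume Hypothesis H. If $\Delta=0$ and $\alpha<\alpha_{\rm alg}$, stable recovery in time $e^{o(d)}$ is impossible.*

The proof removes from the weights everything AMP can learn, which leaves a centred residual signal. If this residual were Gaussian, its posterior would be nearly Gaussian too and easy to sample. We draw $m$ such samples and rotate them onto the columns of a hard instance. The unknown combination $\theta$ of the samples then becomes a non-Gaussian residual for all layers at once.

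### 2.2 Performance of message passing

Let $\Pi(u,h)=\tilde W+(u-\tilde Wh)h^\top/|h|^2$, where $\tilde W$ is a fresh copy of the relevant Gaussian matrix. Given the neuron variables, $W_l$ has the law of $\Pi(u_l,h_{l-1})$.

The entries of $u_l$ have conditional variance $|h_{l-1}|^2/k_{l-1}=\mu_{l-1}+O_P(d^{-1/2})$. Replacing it by $\mu_{l-1}$, layer after layer, changes the log-likelihood by $O_P(1)$ under either law. The two laws are therefore mutually contiguous. We use the second, in which the neurons are independent.

In this subsection $\Delta\ge0$, and each neuron may carry its own side information, which is included in all conditional expectations and in $F$. Let $p^0=0$ and $p^{i+1}=F(p^i)$. A superscript $i$ means evaluation at $p^i$. Fix one matrix $W=W_l$, and write $U=U_l$, $H=H_{l-1}$, $Z^i=N'(r_l^i)$, and $\bar H^i$ for the posterior mean of $H$. With $G^{-1}=\bar H^{-1}=0$, set
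$$\mathsf R^i=\omega^{i+1}+v^iG^{i-1},\qquad \mathsf L^i=(r^{i+1}H+Z^{i+1})-r^{i+1}\bar H^{i-1}.\tag{4}$$
AMP forms query vectors by applying the functions $\bar H^i$ and $G^i$ to its current observations. It multiplies them by $W$ and $W^\top$, treats the products as $\mathsf R^i$ and $\mathsf L^i$, and solves (4) for the next observations.

We need state evolution in the following coupling form, proved by the conditioning method of [19].

**Lemma 3.** *For all $T$ and $\varepsilon>0$, the functions $\bar H^i,G^i$ can be replaced by Lipschitz ones so that the following holds. AMP can be coupled with independent Brownian motions attached to the neurons so that, w.h.p., its queries and products for $i\le T$ are within $\varepsilon\sqrt d$ of the vectors of copies of $\bar H^i,G^i,\mathsf R^i,\mathsf L^i$. Given all these variables, the $W_l$ are independent Gaussian matrices conditioned only on $W_lh_{l-1}=u_l$ and on the computed products.*

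*Proof.* We use three facts.

(i) $(U,\omega^1,\omega^2,\dots)$ is Gaussian, with the Gram matrix of $(H,\bar H^0,\bar H^1,\dots)$.

(ii) $(Z^1,Z^2,\dots)$ is Gaussian, with $\beta$ times the Gram matrix of $(G^0,G^1,\dots)$.

(iii) $\beta\,\mathbb E[G^j\mathsf R^i]=\mathbb E[\mathsf L^j\bar H^i]$ and $\beta\,\mathbb E[G^jU]=\mathbb E[\mathsf L^jH]$.

The first two follow from (3) and the martingale property. For the third, $G^j$ depends on the Gaussian family in (i) only through $(U,\omega^j)$, and it is orthogonal to $\omega^j$. Its projection on that family is therefore $\mathbb E[(G^j)^2]\,(U-\omega^j)$, which gives the second identity. Gaussian integration by parts gives $\mathbb E[Z^{j+1}\bar H^i]=v^ir^{\min(j+1,i)}$. Both sides of the first identity thus equal
$$r^{j+1}\,\mathbb E[(H-\bar H^{j-1})\bar H^i]+v^ir^{\min(j+1,i)} .$$

Skip any query whose martingale increment vanishes, reusing the previous product. The limiting Gram matrices are then invertible. Now induct on the multiplications. Let $\mathcal A$ be the span of $h$ and the earlier right queries, and $\mathcal G$ the span of the earlier left queries. For a new right query $a$, with component $a^\perp$ orthogonal to $\mathcal A$,
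$$P_{\mathcal G}^\perp Wa^\perp=|a^\perp|\,k_{l-1}^{-1/2}P_{\mathcal G}^\perp\zeta ,$$
where $\zeta$ is standard Gaussian and independent of the past. Use $\zeta$ as the innovation of $\omega^{i+1}$ given $(U,\omega^1,\dots,\omega^i)$.

By (i) and the law of large numbers, $Wa$ and $\mathsf R^i$ agree approximately modulo $\mathcal G$. By (iii) they have approximately the same inner products with the left queries. So they are close. Left queries are handled in the same way, using (ii).

The error in a product is at most a constant times the errors in its query and in the earlier vectors, plus $o(\sqrt d)$. The error in a query is controlled by the $L^2$ error of its Lipschitz approximation, plus its Lipschitz constant times earlier errors. Choosing the approximations from the last step to the first makes all errors small. ∎

Suppose now that $p^i\to p^*$. Let $S=(S^u,S^h)$ be $(U_l,H_l)$ minus its posterior mean at $p^*$. Only $S^h$ is present in layer $0$, and only $S^u$ in layer $L+1$. Write $s_l^u,s_l^h$ for the vectors of residuals.

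**Lemma 4.** *For every $\delta>0$ there is a coupling in which, w.h.p.,*
$$\|W_l-K_l-P_l\,\Pi(s_l^u,s_{l-1}^h)\,P_l'\|_F\le\delta\quad\text{for all }l .\tag{5}$$
*Here $K_l,P_l,P'_l$ are computed from the side information and finitely many points of the observation paths (2), and $P_l,P_l'$ are orthogonal projections.*

*Proof.* Apply Lemma 3. Let $P$ and $P'$ project off the left and right queries, and put $K=W-PWP'$, which is determined by the queries and products. Conditionally, $PWP'$ has the law of $P\,\Pi(u',h')P'$, where $h'=P'h$ and $u'=PWh'$.

The projection of $H$ on $\bar H^0,\dots,\bar H^T$ is $\bar H^T$. The projection of $U-\omega^{T+1}$ on $G^0,\dots,G^T$ is $v^TG^T$. So $h'$ and $u'$ are close to copies of $H-\bar H^T$ and $U-\omega^{T+1}-v^TG^T$. As $T\to\infty$ these converge in $L^2$ to $S^h$ and $S^u$.

When $|h|\asymp\sqrt d$ and $|u|=O(\sqrt d)$, the map $\Pi$ is Lipschitz from $(u,h)/\sqrt d$ to the Frobenius norm. Choose $T$ large, and then $\varepsilon$ small enough that $K,P,P'$ may be computed from the scalar copies. ∎

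### 2.3 A stable fixed point with finitely many covariances

Fix $\Delta>0$, $\bar p$ and $\varepsilon$. Call $z$ the *core* of a neuron in layer $0$, and $U+\sqrt\Delta\xi$ its core in the other layers. For the analysis, give each neuron two pieces of side information: its core rounded to the nearest multiple of $M$, and Gaussian observations of $U$ and $H$ at signal-to-noise ratio $\iota$.

The modified errors converge to $v_l,w_l$ as $M\to\infty$ and $\iota\to0$. So for large $M$ and all small $\iota$, the modified map $F_\iota$ has a least fixed point $p(\iota)\le\bar p$. At that point the posterior mean $\bar H_L$ satisfies
$$(\mathbb E\bar H_L^2)^{1/2}\le\sqrt{\bar q}+\varepsilon/2 .\tag{6}$$

Let $\Lambda$ collect the observations of a neuron and let $C=\mathrm{Cov}(S|\Lambda)$. Given $\Lambda$ and the core, $S$ is Gaussian with a fixed nondegenerate covariance. Its mean is a Lipschitz function of the core, which lies in a known interval of length $M$. Consequently
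$$S=S'+\varsigma(\zeta_1+\zeta_2)\tag{7}$$
for some $\varsigma>0$. Here $S'$ is centred and uniformly sub-Gaussian given $\Lambda$, and $\zeta_1,\zeta_2$ are standard Gaussians independent of each other and of $(\Lambda,S')$. In particular $C$ is bounded above and below.

Let $\mathcal M_l=\mathbb E[C\circ C]\succ0$ be the mean entrywise square of $C$ in layer $l$. The Jacobian of $(w_l,v_{l+1})$ in $(t_l,r_{l+1})$ is $-\mathcal M_l$ [24]. Hence $F_\iota$ is $C^1$ and $\partial_\iota F_\iota>0$.

The function $p(\iota)$ is monotone, so we may fix a small $\iota$ at which it is differentiable. Put $p^*=p(\iota)$ and let $J\ge0$ be the Jacobian of $F_\iota$ there. Then $p'=Jp'+\partial_\iota F_\iota$ gives $p'>0$ and $Jp'<p'$. So $J$ has spectral radius less than one.

From now on $v_l,w_l$ are evaluated at $p^*$, where $\tau_l=1/v_l$, and $\kappa_l=w_l/v_l$. We claim that
$$\mathcal S(a,b)=\sum_{l=0}^{L+1}\pi_l\,(b_l,a_{l+1})\mathcal M_l^{-1}(b_l,a_{l+1})^\top-\sum_{l=1}^{L+1}\frac{\pi_l}{v_l^2}\big(2a_lb_l+(1-2\kappa_l)a_l^2\big)\tag{8}$$
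is positive definite, with $b_0$ and $a_{L+2}$ omitted. Replace $a_l$ by $\gamma a_l$ in the second sum, for $\gamma\in[0,1]$. At $\gamma=0$ the form is positive definite. If it had a null vector for some $\gamma$, then $(\dot t_l,\dot r_{l+1})^\top=\mathcal M_l^{-1}(b_l,a_{l+1})^\top$ would satisfy
$$\dot t_l=\gamma a_l/v_l^2,\qquad \dot r_l=\gamma\beta_l\big(b_l/v_l^2+(1-2\kappa_l)\dot t_l\big).$$
This says $\dot p=\gamma J\dot p$, which is impossible. The claim follows.

Next we make the conditional covariance take finitely many values. There is a linear map $E\mapsto\psi_E$ from symmetric matrices to bounded even functions with
$$\mathbb E\,\psi_E(\zeta_1)=0,\qquad \varsigma^2\,\mathbb E[\psi_E(\zeta_1)\zeta_1\zeta_1^\top]=E .$$
It exists because $1$ and the quadratic monomials are linearly independent on the unit ball.

Round $C$ randomly to a neighbouring point $\hat C$ of a fine finite grid, with $\mathbb E[\hat C|\Lambda]=C$. Given $(\Lambda,\hat C)$, draw $\zeta_1$ with density $1+\psi_{\hat C-C}$ relative to the Gaussian law. Do both independently of $(S',\zeta_2)$ given $\Lambda$. By linearity the law of $(\Lambda,S)$ is unchanged, while
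$$\mathbb E[S|\Lambda,\hat C]=0,\qquad\mathrm{Cov}(S|\Lambda,\hat C)=\hat C .$$

Add $\hat C$ and the layer index to the label. The numbers $v_l,w_l$ are unchanged. For a fine grid, (8) stays positive definite with $\mathcal M_l=\mathbb E[\hat C\circ\hat C]$, which we use from now on. Finally, splitting $\zeta_2$ in (7) gives a constant $\lambda\in(0,1)$ with
$$\hat C^{-1/2}S=\lambda B+\sqrt{1-\lambda^2}\,\zeta ,\tag{9}$$
where $\zeta$ is an independent standard Gaussian and $(\Lambda,B)$ is admissible. In the two end layers $B$ is scalar. There we pad it with an independent Gaussian and discard the second row of each sample.

### 2.4 The network with Gaussian residuals

A *block* is the set of neurons of one layer that share a value of $\hat C$. Condition on the labels. We may assume that each block size divided by $d$ tends to its positive limit.

Draw $s^0=(u_l^0,h_l^0)_l$ with independent entries $s_j^0\sim\mathcal N(0,\hat C_j)$, and let $R_l=\Pi(u_l^0,h^0_{l-1})$. For any array $s=(u_l,h_l)_l$ put
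$$Q(s)=\sum_js_j^\top\hat C_j^{-1}s_j-\sum_{l=1}^{L+1}\frac{|u_l|^2+\beta_l(1-\kappa_l)|h_{l-1}|^2}{v_l}.$$
For $h=(h_0,\dots,h_L)$, let $s(h)$ be the array with $u_l=R_lh_{l-1}$. Define the symmetric matrix $\Omega$ by $h^\top\Omega h=Q(s(h))$.

**Lemma 5.** *For some $c>0$, the event $\mathcal E=\{\Omega\succeq cI,\ \max_l\|R_l\|\le1/c\}$ holds w.h.p. On $\mathcal E$, conditionally on $R$, one can couple $s^0$ with $h\sim\mathcal N(0,\Omega^{-1})$ so that $\mathbb E[1_{\mathcal E}|s^0-s(h)|^2]=o(d)$.*

The matrix $\Omega$ is an analogue of the Hessian of the TAP free energy. The idea of bounding such Hessians by Gaussian comparison is from [21].

*Proof.* We use Gordon's inequality [20] in this form. Let $X_{ij},Y_{ij}$ be centred Gaussian processes. Suppose the covariances of $X$ are at least those of $Y$, with equality for pairs sharing the index $i$. Then $\min_i\max_j(X_{ij}+c_{ij})$ stochastically dominates $\min_i\max_j(Y_{ij}+c_{ij})$.

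Condition on $s^0$. Let $h_{l-1}^\perp$ be the component of $h_{l-1}$ orthogonal to $h^0_{l-1}$, and $e_l=|h_{l-1}^\perp|/\sqrt{k_{l-1}}$. Take $i=s$ in the set $\{|s|^2=d,\ Q(s)\le cd\}$, and $j=(l,\eta)$ with $|\eta|=1$. With fresh standard Gaussians $\zeta_l,g_l,g_l'$, compare
$$\eta^\top\tilde W_lh_{l-1}^\perp+\zeta_le_l\qquad\text{with}\qquad e_l\langle\eta,g_l\rangle-\langle g_l',h_{l-1}^\perp\rangle/\sqrt{k_{l-1}} .$$
Their covariances differ by $(1-\langle\eta,\eta'\rangle)(e_le'_l-\langle h^\perp,h'^\perp\rangle/k_{l-1})\ge0$ for equal $l$, and both vanish for different $l$. Define
$$a_l=\frac{\langle h^0_{l-1},h_{l-1}\rangle}{k_{l-1}},\quad b_l=\frac{\langle u_l^0,u_l\rangle}{k_l},\quad \mathsf x_l=\frac{\langle g_l,u_l\rangle}{k_l},\quad \mathsf y_l=\frac{\langle g_l',h_{l-1}\rangle}{k_{l-1}},$$
$$D_l=\pi_{l-1}\mathsf y_l^2-d^{-1}\big|u_l-(a_l/v_l)u_l^0-e_lg_l\big|^2 .$$

We want $\min_s\max_l|R_lh_{l-1}-u_l|>0$ w.h.p. for some $c$, since this gives $\Omega\succeq cI$. The terms $\zeta_le_l$ are $O_P(1)$. By the comparison, it therefore suffices to exclude a sequence with
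$$|s|^2=d,\qquad Q(s)\le o(d),\qquad D_l\ge-o(1)\ \text{ for all }l,$$
along which the blockwise second moments of $(s^0,g,g')$ converge to their expectations.

Give layer $l$ the inner product $k_l^{-1}\sum_js_j^\top\hat C_j^{-1}s'_j$. The vectors representing the functionals $\mathsf x_l$, $\mathsf y_{l+1}$, $(b_l,a_{l+1})$ have limiting Gram matrix $\mathrm{diag}(w_l,v_{l+1},\mathcal M_l)$. Let $s^\perp$ be the part of $s$ orthogonal to them. Apply Pythagoras to the first sum in $Q$. In the second sum, eliminate $|u_l|^2$ using $D_l$, and use $|h_{l-1}|^2/k_{l-1}=e_l^2+a_l^2/v_l+o(1)$. This gives
$$\frac{Q(s)}d=\mathcal S(a,b)+\sum_l\Big[\frac{D_l}{v_l}+\frac{\pi_l}{w_l}(\mathsf x_l-\kappa_le_l)^2\Big]+\frac1d\sum_j(s_j^\perp)^\top\hat C_j^{-1}s_j^\perp+o(1).$$

Every term is asymptotically nonnegative, so every term tends to zero. In particular $a,b\to0$, and $s_j=\hat C_j(\mathsf x_lg_{l,j}/w_l,\ \mathsf y_{l+1}g'_{l+1,j}/v_{l+1})^\top$ up to a total error $o(\sqrt d)$. Pass to a subsequence on which all these scalars converge, and put $a'_l=\lim e_l^2$ and $b_l'=\lim|u_l|^2/k_l$. Then
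$$\binom{b'_l}{a'_{l+1}}=\mathcal M_l\binom{\mathsf x_l^2/w_l^2}{\mathsf y_{l+1}^2/v_{l+1}^2},\qquad \frac{\mathsf x_l^2}{w_l^2}=\frac{a'_l}{v_l^2},\qquad \mathsf y_l^2=\beta_l\big(b_l'+(1-2\kappa_l)a'_l\big).$$
Substituting in (8) gives $\mathcal S(a',b')=0$. So $a'=b'=0$, contradicting $|s|^2=d$. The bound on $\|R_l\|$ is standard.

For the coupling, put $\hat v_l=|h_{l-1}|^2/k_{l-1}$. By Bayes' rule, the density of $h^0$ given $R$ is proportional to $e^{-\mathcal H(h)}$, where, with $s=s(h)$,
$$\mathcal H(h)=\frac12\sum_js_j^\top\hat C_j^{-1}s_j-\sum_l\Big[\frac{|u_l|^2}{2\hat v_l}+\frac{k_l}2\log\hat v_l\Big].$$
Its gradient is $\Omega h$ with $v_l,\kappa_l,\beta_l$ replaced by their empirical values. At $h=h^0$ these values, and $1/\hat v_l$, converge in every $L^p$. Hence $\mathbb E|\nabla\mathcal H(h^0)-\Omega h^0|^2=o(d)$.

On $\mathcal E$, the Gaussian logarithmic Sobolev and transport inequalities [22] bound the squared Wasserstein distance to $\mathcal N(0,\Omega^{-1})$ by $c^{-2}\,\mathbb E[|\nabla\mathcal H(h^0)-\Omega h^0|^2\mid R]$. The singular sets $\{h_l=0\}$ have codimension at least two and do not affect this. ∎

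### 2.5 Planting the hard instance

Attach to each neuron a planted sample whose law is given by (9).

**Lemma 6.** *Let $m/d$ tend to a sufficiently small positive constant. In polynomial time one can compute from the samples matrices $R'_l$ and $\mathsf A\in\mathbb R^{d\times m}$ with the following property. They can be coupled with residuals $s$ so that the pairs $(\Lambda_j,s_j)$ are independent with the laws of Section 2.3 and, w.h.p.,*
$$\|R_l'-\Pi(s_l^u,s_{l-1}^h)\|_F=o(1),\qquad|\mathsf A\theta-s_L^h|=o(\sqrt d),\qquad\|\mathsf A\|\le C\sqrt d .$$

*Proof.* **Construction.** Generate $R$ as in Section 2.4. Draw $h^{(1)},\dots,h^{(m)}$ independently from $\mathcal N(0,\Omega^{-1})$. Perform the following steps in each block, of size $n_0$ and residual dimension $j_0\in\{1,2\}$.

Flatten the samples into a matrix $X\in\mathbb R^{n_0\times j_0m}$, so that $X\Theta=B$ for $\Theta=I_{j_0}\otimes\theta$. Arrange the standardised entries $\hat C^{-1/2}s(h^{(i)})_j$ in the same way into a matrix $Y$. Then $Y\Theta$ is the standardised restriction of $s(\sum_i\theta_ih^{(i)})$ to the block.

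For a unit vector $\eta$, the entries of $X\eta$ are independent and sub-Gaussian with variance one. Given $R$, the vector $Y\eta$ is Gaussian with bounded covariance, and its mean squared norm is $n_0(1+o(1))$ by Lemma 5. Concentration and a net show that all singular values of $X$ and $Y$ are as close to $\sqrt{n_0}$ in ratio as we wish, once $m/d$ is small.

Let $P$ project onto the columns of $Y$. Let $Z$ be a standard Gaussian matrix, and $\Xi$ a uniform orthonormal frame of $j_0m$ vectors in $\ker P$. Set
$$Y'=\lambda Y+\sqrt{1-\lambda^2}\,PZ,\qquad\tilde X=Y'+\Xi\,(X^\top X-Y'^\top Y')^{1/2}.$$
The square root exists w.h.p., because $\lambda<1$ and $\|PZ\|=O(\sqrt m)$. Since $\tilde X^\top\tilde X=X^\top X$, we can draw a uniform orthogonal $O$ with $O\tilde X=X$.

Let $O_l$ be the direct sum of these rotations over the blocks of layer $l$. Output $R'_l=O_lR_lO_{l-1}^\top$ and the matrix $\mathsf A$ with columns $O_Lh_L^{(i)}$. The bound on $\|\mathsf A\|$ follows from that on $\|Y\|$.

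**Analysis.** Condition on $\theta$, the labels, $B$ and the Gram matrices $X^\top X$. Let $\mathsf K(B)$ be the law of $(s,R)$ obtained by applying (9) to $B$ with fresh noise and then applying $\Pi$. This is the target law. The kernel $\mathsf K$ commutes with rotations inside blocks. If its noise is held fixed, changing $B$ by $o(\sqrt d)$ changes $s$ by $o(\sqrt d)$ and $R$ by $o(1)$ in Frobenius norm.

Given $R$, the vector $\sum_i\theta_ih^{(i)}$ has law $\mathcal N(0,\Omega^{-1})$. By Lemma 5 there is an array $s^\sharp$ within $o(\sqrt d)$ of $s(\sum_i\theta_ih^{(i)})$ such that $(s^\sharp,R)$ has exactly the law of $(s^0,R)$.

Put $\tilde B=\tilde X\Theta$. Its component in $\ker P$ is uniformly oriented there, with Gram matrix
$$B^\top B-(Y'\Theta)^\top Y'\Theta=(1-\lambda^2)(n_0-j_0m)I+o(d).$$
So this component is within $o(\sqrt d)$ of $\sqrt{1-\lambda^2}$ times an independent standard Gaussian matrix on $\ker P$. Adding $PZ\Theta$ completes the latter to a standard Gaussian matrix $\zeta$ independent of $(s^\sharp,R)$. Therefore
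$$\tilde B=B^\flat+o(\sqrt d),\qquad B^\flat:=\lambda\hat C^{-1/2}s^\sharp+\sqrt{1-\lambda^2}\,\zeta .$$
Because $s^\sharp$ is Gaussian, this relation can be reversed: given $B^\flat$, the pair $(s^\sharp,R)$ has law $\mathsf K(B^\flat)$.

Everything before the choice of $O$ used $X$ only through $X^\top X$. The conditional law of $X$ is invariant under rotations fixing $B$. Hence, given all the variables just constructed, $O$ is uniform among the orthogonal maps with $O\tilde B=B$.

Call $B(B^\top B)^{-1/2}$ the frame of $B$. Choose an orthogonal $O'$ with $\|O'-I\|_F=o(1)$ that takes the frame of $B^\flat$ to that of $\tilde B$. Then $OO'$ is uniform among the maps taking the frame of $B^\flat$ to that of $B$. In particular it is independent of $(s^\sharp,R)$ given $B^\flat$.

Rotating $(s^\sharp,R)$ by $OO'$ thus yields a sample of $\mathsf K(OO'B^\flat)$, and $OO'B^\flat=B+o(\sqrt d)$. Replacing $OO'$ by $O$, and then $OO'B^\flat$ by $B$, costs only the permitted errors. ∎

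### 2.6 Hardness below the threshold

*Proof of Theorem 1.* Let $\nu$ be the uniform mixture of the $L+2$ laws from (9) and one more labelled class, in which $B$ has independent coordinates $(\pm1+\zeta)/\sqrt2$. Fix $m/d$ as in Lemma 6. Fix $K$ so that $Km$ samples contain w.h.p. $k_l$ samples for each layer and $d$ from the extra class. Hypothesis H supplies an exponent $c_0$. Only now do we choose the small constants $\delta$ and $c$.

Suppose an algorithm of time $e^{cd}$ exceeds the bound with probability at least $2\gamma>0$ along a subsequence. We turn it into a test.

**Simulating an instance.** The labels contain $y$ and the endpoints (2). Fill in the observation paths with independent Brownian bridges, and form $W_l'=K_l+P_lR_l'P_l'$. Under the planted law, glue the couplings of Lemmas 4 and 6. This gives a true instance $(W,x,y)$ with the same $y$ such that, w.h.p.,
$$\|W_l'-W_l\|_F\le2\delta,\qquad x=\bar x+\mathsf A\theta+o(\sqrt d),$$
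where $\bar x$ is the vector of posterior means in (6).

**Absorbing the error.** Stack the matrices $\sqrt{k_{l-1}}W_l$ into a vector $\mathbf w$, and define $\mathbf w'$ likewise. Given the cores and all $h_l$, the vector $\mathbf w$ is Gaussian. W.h.p. its mean $\bar{\mathbf w}$ has norm $O(\sqrt d)$. Its covariance $\Sigma$ equals the identity off a subspace of dimension $O(d)$, and is bounded above and below because $\Delta>0$. Put
$$\mathbf w^0=\bar{\mathbf w}+(I-\delta\Sigma^{-1})^{1/2}(\mathbf w-\bar{\mathbf w}).$$
For a fresh standard Gaussian $\mathbf z$, the triple $(\mathbf w^0+\sqrt\delta\,\mathbf z,x,y)$ is again a true instance. Moreover $|\mathbf w^0-\sqrt{1-\delta}\,\mathbf w'|\le C\delta\sqrt d$ w.h.p., with $C$ independent of $\delta$.

With probability at least $\gamma$, the algorithm succeeds on $\mathbf w^0+\sqrt\delta\,\mathbf z$ with conditional probability at least $\gamma$. By Cauchy–Schwarz for a Gaussian shift, it then succeeds on $\sqrt{1-\delta}\,\mathbf w'+\sqrt\delta\,\mathbf z$ with probability at least $\gamma^2e^{-C^2\delta d}$.

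Run it on $e^{2C^2\delta d}$ independent inputs of the latter form. With probability at least $\gamma-o(1)$, some output $\hat x$ is successful. By (6), this output has $|\langle\mathsf A^\top\hat x,\theta\rangle|\ge\varepsilon\sqrt d/3$. So the list of normalised vectors $\mathsf A^\top\hat x$ contains one whose overlap with $\theta$ is at least a constant $\varepsilon'>0$ in absolute value, independent of $\delta$.

**Testing the list.** Let $X_1$ be the first row of a sample from the extra class. For a unit vector $\hat\theta$ with overlap $t\neq0$,
$$\mathbb E\cos\langle X_1,\hat\theta\rangle=e^{-1/2}\,e^{t^2/4}\cos(t/\sqrt2)<e^{-1/2}.$$
Under the null law this mean is $e^{-1/2}$. By Hoeffding's inequality, the $d$ unused samples separate $|t|\ge\varepsilon'$ from the null with error $e^{-c_1d}$, where $c_1$ depends only on $\varepsilon'$. Accept if some listed vector passes, and reject if any step of the construction fails. For small $\delta$, a union bound gives advantage at least $\gamma-o(1)$.

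The fixed scalar functions in $K_l,P_l,P_l'$ can be replaced by finite tables at a further cost of $\delta$. All the linear algebra is well conditioned, so finite precision costs $o(1)$. The total time is $e^{O(c+\delta)d}\le e^{c_0m}$ for small $c$ and $\delta$. This contradicts Hypothesis H.

For the last assertion, barriers exist because $F_{r_l}\le\beta_l/\Delta$ and $F_{t_l}\le r_l+1/\Delta$. Use only the Gaussian side information of strength $\iota$. Since $F<F_\iota$, the least fixed point of $F_\iota$ is a barrier for $F$. For small $\iota$ it lies below any given barrier. By Lemma 3, AMP attains its overlap. ∎

*Proof of Corollary 2.* Take a barrier $\bar p$ for $\Delta=0$. As $\Delta\to0$, the variables $(U_l,H_l)$ converge in $L^2$. For $l\le L$, the joint law of the observations (2) and the variables generating the neuron converges in total variation. In the last layer the same holds for the Gaussian pair formed by the core and the first observation, and the core determines $y$.

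Hence $v_l(\bar p)$ and $w_l(\bar p)$ converge. So $\bar p$ remains a barrier for small $\Delta$, with $v_{L+1}(\bar p)$ bounded away from zero. For the same $z$ and weights, the noisy $(x,y)$ is w.h.p. within $C\sqrt{\Delta d}$ of the noiseless one. Stable recovery would therefore contradict Theorem 1. ∎

## 3 Phase diagrams

We now locate $\alpha_{\rm alg}$ as a function of depth. Take $\Delta=0$, $z\sim\mathcal N(0,I_k)$, $k_1=\dots=k_L=d$, $L\ge1$ and $\rho\le1$. All layers of the generator use one Lipschitz, non-affine activation $\sigma$. For standard Gaussian $Z$, assume $\mathbb E\sigma(Z)^2=1$ and $\mathbb EZ\sigma(Z)\ne0$. If $c_j$ are the coefficients of $\sigma$ in the orthonormal Hermite basis, put
$$f(V)=\sum_jc_j^2\big(1-(1-V)^j\big),\qquad\chi=f'(0)=\mathbb E\sigma'(Z)^2 .$$
On $[0,1]$ the function $f$ is strictly concave, with $f'\ge c_1^2>0$.

- If $\chi>1$, then $f$ has a unique fixed point $V_*\in(0,1]$. Put $\chi_*=f'(V_*)<1$.
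- If $\chi=1$, assume $f'(V)=1-cV^a+O(V^{2a})$ for some $a,c>0$. This holds with $a=1$ for smooth activations. It holds with $a=1/2$ for $\sqrt2\,\mathrm{ReLU}$, where $f'(V)=1-\arccos(1-V)/\pi$.
- For phase retrieval, assume also $\mathbb E\sigma(Z)\neq0$, that is, $f(1)<1$. This is automatic when $\chi\le1$.

For $\sigma(u)$ proportional to $\max(u+b,0)$, the number $1-\chi$ has the sign of $b$.

**Theorem 7.** *For both compressed sensing and phase retrieval, with constants depending only on $\sigma$,*
$$\alpha_{\rm alg}\asymp\begin{cases}\rho&\text{if }\chi<1,\\ \min(L\rho,\sqrt\rho)&\text{if }\chi=1,\\ \min(\chi_*^{-L}\rho,\,1)&\text{if }\chi>1.\end{cases}$$
*Stable recovery is possible in polynomial time for $\alpha>\alpha_{\rm alg}$, and by exhaustive search for $\alpha>\rho$.*

The theorem is unconditional. With Corollary 2, it shows under Hypothesis H that the whole interval $\rho<\alpha<\alpha_{\rm alg}$ is a hard phase, whose upper end is exact.

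### 3.1 A single layer

Consider a neuron with $U=\omega+\sqrt VZ$, where $V=1/\tau\le1$, whose output is observed at signal-to-noise ratio $r$. Let $w$ and $V^+$ be the errors on $U$ and $H$, and set
$$\phi=1-w/V,\qquad\phi^+=rV^+,\qquad \mathcal D(V)=1-\frac{Vf'(V)}{f(V)} .$$
One can read $\phi$ and $\phi^+$ as the effective number of measurements per neuron on the input and output sides. The quantity $\mathcal D(V)$ is the nonlinear share of the output variance. It is positive, bounded away from one, and tends to zero with $V$. The next lemma says that this share of the measurements is lost in crossing the layer.

**Lemma 8.** *There is $\phi_0>0$ such that, for every $V\in(0,1]$, each $\phi\in(0,\phi_0]$ is attained by some $r$. Whenever $0<\phi\le\phi_0$, uniformly in $V$,*
$$\phi\asymp rV,\qquad\log\frac{f(V)}{V^+}\asymp\phi,\qquad1-\frac\phi{\phi^+}=\mathcal D(V)\,(1+O(\phi)).$$

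*Proof.* Since $\phi$ is continuous and nondecreasing in $r$, it suffices to prove the estimates when $\epsilon^2=rV$ is small. Condition on $\omega$, and let $\|\cdot\|_2$ be the conditional $L^2$ norm. Write
$$\sqrt r\,(H-\mathbb E[H|\omega])=\Psi(Z)=bZ+\psi(Z),\qquad\psi\perp1,Z .$$
Then $|b|\le C\epsilon$ and $|\psi(Z)|\le C\epsilon(1+|Z|)$. Averaging over $\omega$ gives $\mathbb E\|\Psi\|_2^2=rf(V)$ and $\mathbb Eb^2=rVf'(V)$. The observation is $Y=\Psi(Z)+N$ with $N$ standard Gaussian, and
$$\phi=\mathbb E\,\|\mathbb E[Z|Y]\|_2^2,\qquad\phi^+=1-\mathbb E\,\|\mathbb E[N|Y]\|_2^2 .$$
The components of these two conditional expectations along $Y$ have squared norms $b^2/(1+\|\Psi\|_2^2)$ and $1/(1+\|\Psi\|_2^2)$. We show that their remaining components have norm $O(\epsilon\|\psi\|_2)$.

Let $g(Y)$ have norm one and be orthogonal to $1$ and $Y$. Put $\bar g(x)=\mathbb Eg(x+N)$. By Jensen's inequality, the density of $Y$ is at least $e^{-\|\Psi\|_2^2/2}$ times that of $N$. Cauchy–Schwarz then gives $|\bar g'(x)|+|\bar g''(x)|\le Ce^{x^2}$. Since $g\perp Y$,
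$$\mathbb E[g\,(N+bZ)]=-\mathbb E[(\bar g(\Psi)-\bar g(0))\,\psi]=O(\epsilon\|\psi\|_2).$$
Next let $\Psi_s=bZ+s\psi$. The function $s\mapsto\mathbb E[Z\bar g(\Psi_s)-b\bar g'(\Psi_s)]$ vanishes at $0$ and equals $\mathbb E[g\,(Z-bN)]$ at $1$. Its derivative is
$$\mathbb E\big[\psi\,\big(Z(\bar g'(\Psi_s)-\bar g'(0))-b\bar g''(\Psi_s)\big)\big]=O(\epsilon\|\psi\|_2).$$
So both $\mathbb E[gZ]$ and $\mathbb E[gN]$ are $O(\epsilon\|\psi\|_2)$, as claimed. It follows that
$$\phi^+-\phi=r(f-Vf')(1+O(\epsilon^2)),\qquad rf\,(1-C\epsilon^2)\le\phi^+\le\frac{rf}{1+rf},$$
where the last inequality uses Jensen again. Since $f\asymp Vf'\asymp V$, the lemma follows. ∎

### 3.2 Many layers

*Proof of Theorem 7.* Write $V_l=v_l$. By (3), fixed points of $F$ correspond to trajectories
$$V_1=1-q,\qquad\phi_1=\rho q,\qquad(V_{l+1},\phi_{l+1})=(V_l^+,\phi_l^+),\qquad q\in[0,1),$$
that end at $\phi_{L+1}=\alpha\,(1-w_{L+1}/V_{L+1})$.

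For compressed sensing the last factor equals one. For phase retrieval, regression of $Z$ on $y^2$ shows that it is at least $\mathbb E[2\omega^2/(2\omega^2+V_{L+1})]$. This is bounded below, because $V_{L+1}\le f(1)<1$. Thus at any fixed point
$$c\alpha\le\phi_{L+1}\le1,\tag{10}$$
and all $r_l$ are positive.

**Fixed points and barriers.** A barrier yields a fixed point by monotone iteration. Conversely, take a fixed point and decrease $\alpha$. The inequality $F(p)\le p$ becomes strict in the coordinate $r_{L+1}$. Now lower $r_{L+1},r_L,\dots,r_1$ in turn by small amounts.

Lowering $r_l$ strictly lowers $F_{t_l}$. It also strictly lowers $F_{r_{l-1}}$. Otherwise the posterior covariance of $U$ and $H$ would vanish identically, the posterior mean of $U$ would ignore the observation of $H$, and $r_{l-1}$ would be zero. We end at a barrier. So $\alpha_{\rm alg}$ is the supremum of the $\alpha$ that admit a fixed point.

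**Growth along a trajectory.** As long as $\phi_l\le\phi_0$, Lemma 8 gives
$$V_{l+1}=f(V_l)e^{-\Theta(\phi_l)},\qquad\phi_{l+1}-\phi_l\asymp\mathcal D(V_l)\phi_l,\qquad\phi_{l+1}\asymp\phi_1\prod_{j\le l}\frac1{1-\mathcal D(V_j)} .\tag{11}$$
The last estimate is uniform in $l$. Indeed, the errors in its logarithm are $O(\mathcal D(V_j)\phi_j)=O(\phi_{j+1}-\phi_j)$, and these telescope.

Define $\Phi(s)=s$, $\min(Ls,\sqrt s)$ or $\chi_*^{-L}s$ in the three cases. We show that $\phi_l\le C\Phi(\phi_1)$ as long as (11) applies. Hence (11) applies to the whole trajectory when $C\Phi(\phi_1)\le\phi_0$. We also show that then $\phi_{L+1}\ge c\Phi(\phi_1)$ if $q\le1/2$.

*Ordered case.* Here $V_{l+1}\le\chi V_l$. The function $f-Vf'$ is increasing, and $(f-Vf')/V^2=-(f/V)'$. For $l\ge2$ this gives
$$\mathcal D(V_l)\le C\int_{V_l}^{V_{l-1}}-(f/V)'\,dV .$$
So $\sum_l\mathcal D(V_l)\le C$, and $\phi_l\asymp\phi_1$.

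*Critical case.* Put $x_l=V_l^a$ and $\Sigma_l=\sum_{j<l}\phi_j$. The expansion of $f'$ gives
$$\mathcal D(V)\asymp V^a,\qquad1-\mathcal D(V)=(f(V)/V)^a\,e^{O(V^{2a})}.$$
It also gives $x_{l+1}\le x_l-cx_l^2$, so $\sum_lx_l^2\le C$. Inserting these in (11) yields
$$\phi_{l+1}-\phi_l\asymp x_l\phi_l\asymp x_1\phi_1\,e^{-\Theta(\Sigma_l)} .$$
Thus $\phi_l\le Cl\phi_1$. Also $\phi_{l+1}^2-\phi_l^2\le C\phi_1\phi_le^{-c\Sigma_l}$ and $\sum_l\phi_le^{-c\Sigma_l}\le C$, so $\phi_l\le C\sqrt{\phi_1}$.

If $q\le1/2$ and $l\le\phi_1^{-1/2}$, then $x_1\ge c$ and $\Sigma_l\le C$, so $\phi_l\ge cl\phi_1$. Since $\phi_l$ is increasing, the lower bound follows.

*Chaotic case.* Choose a neighbourhood $I$ of $V_*$ on which $f$ is a strict contraction. Choose a small $\eta$ with $1-\mathcal D\ge\chi_*$ on $(0,\eta]$. Reduce $\phi_0$ if necessary. Then the recursion for $V_l$ preserves $I$. Outside $I$ it moves towards $I$ by a factor bounded away from one, without crossing it. So it spends $O(1)$ steps outside $I\cup(0,\eta]$, and it avoids $(0,\eta]$ if $q\le1/2$.

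Inside $I$, the sequence $\phi_l$ grows geometrically, so its sum is bounded. The inequality $|V_{l+1}-V_*|\le(1-c)|V_l-V_*|+C\phi_l$ then bounds the sum of $|V_l-V_*|$ over these steps. Since $1-\mathcal D(V)=\chi_*+O(|V-V_*|)$ on $I$, both bounds follow from (11).

**The threshold.** Every fixed point has $\phi_1\le\rho$. With (10), this gives $\alpha_{\rm alg}\le C\min(\Phi(\rho),1)$. Conversely, take the largest $q\le1/2$ with $C\Phi(q\rho)\le\phi_0$. Its trajectory is a fixed point for compressed sensing at $\alpha=\phi_{L+1}\ge c\min(\Phi(\rho),1)$. A barrier for compressed sensing is also one for phase retrieval, so the lower bound holds for both.

**Efficient recovery.** For $\alpha>\alpha_{\rm alg}$ there is no fixed point, so the iterates $p^i$ are unbounded. Suppose $v_{L+1}(p^i)$ stayed bounded away from zero. Then $t_{L+1}$ and $r_{L+1}$ would be bounded. Lemma 8 and $\phi\le1$ give $\phi/V\le Cr$ for all $r$, which bounds $r_L,\dots,r_1$ in turn. These bound $t_1,\dots,t_L$ in turn, a contradiction. So $v_{L+1}(p^i)\to0$. The algorithm of Lemma 3 then reaches any prescribed accuracy in a fixed number of Lipschitz steps, and is therefore stable.

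**Exhaustive search.** The generator is w.h.p. $C$-Lipschitz, where $C$ may now depend on $L$, $\rho$ and $\alpha$. So its image of $\{|z|\le2\sqrt k\}$ has a $\delta\sqrt d$-net of size $(C/\delta)^k$, independent of $W_{L+1}$. The net point nearest to $x$ fits the data within $C\delta\sqrt d$. A point at distance at least $\varepsilon\sqrt d$ from $\pm x$ does so with probability at most $(C\delta/\varepsilon)^n$, including the $2^n$ choices of signs. If $\alpha>\rho$, a union bound concludes for small $\delta$. ∎

## 4 Conclusion and perspectives

At small measurement rates, each layer of a random generator wastes the nonlinear share of the measurements that reach it. These losses are summable for ordered networks. For ReLU networks they accumulate up to $\sqrt{kd}$ measurements. In chaotic networks a depth of order $\log(d/k)$ already raises the threshold to a constant fraction of $d$, which is the kind of obstruction that generative priors were meant to remove from sparse phase retrieval. Under Hypothesis H, no stable subexponential algorithm avoids these losses.

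The lower bound for general algorithms is conditional, and it uses samples with two rows because a hidden neuron has both an input and an output. We do not know whether the one-row hypothesis suffices for deep networks. Our results also take $d\to\infty$ before $L$ grows. It would be interesting to remove both restrictions, and to learn whether trained generators behave like ordered networks or like chaotic ones.
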